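# The Excess KL Divergence of Gradient Flow in Scaled Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for infinitely deep and wide ResNets have been derived from the Kullback–Leibler (KL) divergence between the weights and their Gaussian initialization. The divergence used in these bounds is that of the cheapest interpolating network, whereas training returns the endpoint of a gradient flow. In this work, we compare the two. For a large output scale, we compute both divergences to leading order and show that the flow never attains the minimum. For tanh networks on $n$ training points, the worst-case ratio is $\Theta(n^2)$, and it is $\Theta(\log n)$ for separated inputs. The upper bounds are independent of the dimension, the labels and the smallest Gram eigenvalue. They follow from a sharp comparison between the tangent and random-feature Gram matrices. Finally, at fixed scaling factors the gap can be exponential. On a simple training set, the flow reaches zero loss with divergence $\Omega(\sqrt n)$, although $O(\log n)$ suffices.

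## 1 Introduction

A very deep and wide ResNet (He et al., 2016) can be described by an ODE whose velocity is an average over a distribution of neurons (Lu et al., 2020; Ding et al., 2022). In this *mean-field* description, training is a gradient flow on probability measures. The KL divergence from the initialization is then a natural measure of complexity.

Chen et al. (2024) develop this view for a ResNet with an encoder scale $\alpha$ and an output scale $\beta$. Their analysis involves two networks. The convergence result (their Theorem 4.7) concerns the gradient flow, and bounds its divergence through the smallest eigenvalue of a Gram matrix. The generalization result (their Theorem 4.9) needs a bound that does not grow with $n$. That bound is derived for a limit of KL-penalized minimizers (their Lemma C.13), that is, for an interpolant of *minimum* divergence.

For two-layer networks, adding noise and weight decay drives training to the penalized minimizer (Mei et al., 2018). The plain gradient flow has no such mechanism. This leads to the question:

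> *How much more KL divergence does gradient flow spend than is needed to fit the data?*

We determine the worst case up to constants as $\beta\to\infty$, and show that a much larger gap appears on separated data when $\beta$ is fixed. Our contributions are the following:

- We prove that, for tanh, the tangent Gram matrix is at most $Cn^2$ times the random-feature Gram matrix, for *any* $n$ unit inputs in any dimension. This order is sharp.
- We identify the limits of both divergences as $\beta\to\infty$. Their ratio always exceeds one. Its worst case is $\Theta(n^2)$ for tanh and $\Theta(n)$ for erf. Under the data assumption of Chen et al. (2024), it is $\Theta(\log n)$ for both.
- For every fixed $\alpha,\beta>0$, we give a training set on which the flow converges globally and spends exponentially more than the minimum. This gap is caused by the residual layers.

## 2 Related Work

### 2.1 Infinite-width, infinite-depth ResNets

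Convergence of training is studied by Lu et al. (2020), Ding et al. (2022) and Barboni et al. (2022). Chizat (2025) and Chaintron et al. (2026) derive limit models from finite networks. Boix-Adserà (2025) studies minimum-norm linear ResNets, in which amplifying a direction has only polylogarithmic cost. Our cheap interpolant in Section 4.3 uses the same amplification effect.

### 2.2 KL divergence in mean-field analysis

The closest works are Chen et al. (2024) and its two-layer predecessor, Chen et al. (2020). The latter treats noisy training and bounds the divergence of the minimizer by the $\chi^2$ divergence of a teacher. Both track the divergence along training, as do Clerico et al. (2022) for general deterministic flows. To our knowledge, no earlier work compares the divergence of the noiseless flow with the minimum. Failures of norm minimization in other models are shown by Razin and Cohen (2020) and Vardi and Shamir (2021).

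### 2.3 Tangent and random-feature kernels

Lazy training selects the interpolant of the neural tangent kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019). Long noisy training leads to the random-feature kernel instead (Avidan et al., 2023). This reflects the linearizations of the Wasserstein distance and of the KL divergence as $H^{-1}$ and $L^2$ norms (Otto and Villani, 2000).

The Hermite expansions of both kernels are known, as are estimates of their spectra (Daniely et al., 2016; Panigrahi et al., 2020; Murray et al., 2023). We need a comparison that is uniform over all finite sets of inputs. Our tool is an elementary variant of the inequalities of Belton et al. (2016) and Khare and Tao (2021), which bound a high entrywise power of a positive semidefinite matrix by lower powers.

## 3 From the Trained ResNet to the Minimum-KL ResNet

### 3.1 Problem setting

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct unit vectors, and the label vector $y\in\mathbb R^n$ is nonzero. We use the model of Chen et al. (2024). For $\theta=(u,w,b)\in\mathbb R^{2d+1}$ and $\omega=(a,w,b)\in\mathbb R^{d+2}$, let
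$$\boldsymbol\sigma(z,\theta)=u\,\sigma_0(w^\top z+b),\qquad h(z,\omega)=a\,\sigma_0(w^\top z+b).$$
An encoder $\nu=(\nu^s)_{s\in[0,1]}$ and an output layer $\tau$ define
$$\partial_sZ(x,s)=\alpha\int\boldsymbol\sigma(Z(x,s),\theta)\,d\nu^s,\quad Z(x,0)=x,\qquad f(x)=\beta\int h(Z(x,1),\omega)\,d\tau .$$
The residuals are $r_i=y_i-f(x_i)$, and the loss is $\widehat L=|r|^2/(2n)$. Let $\tau_0,\nu_0$ be standard Gaussian, and set
$$\mathrm{KL}(\tau,\nu)=\mathrm{KL}(\tau\|\tau_0)+\int_0^1\mathrm{KL}(\nu^s\|\nu_0)\,ds,\qquad \mathrm{KL}_{\min}=\inf\{\mathrm{KL}(\tau,\nu):\widehat L=0\}.$$

### 3.2 Parameter evolution

Write $z_i(s)=Z(x_i,s)$, and let $p_i$ solve the adjoint equation
$$\partial_sp_i=-\alpha\Big(\int\nabla_z\boldsymbol\sigma(z_i,\theta)\,d\nu^s\Big)^{\!\top}p_i,\qquad p_i(1)=\int\nabla_zh(z_i(1),\omega)\,d\tau .$$
The Wasserstein gradient flow $(\tau_t,\nu_t)$ is the law of particles that start from $\tau_0,\nu_0$ and follow $\dot\omega_t=\nabla U_t(\omega_t)$ and $\dot\theta^s_t=\nabla U^s_t(\theta^s_t)$, where
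$$U_t=\frac\beta n\sum_ir_i\,h(z_i(1),\cdot),\qquad U_t^s=\frac{\alpha\beta}n\sum_ir_i\,p_i(s)^\top\boldsymbol\sigma(z_i(s),\cdot).\tag{1}$$
This system has a unique global solution (Lemma B.1). When it converges, we write $\mathrm{KL}_{\rm flow}=\mathrm{KL}(\tau_\infty,\nu_\infty)$.

### 3.3 Assumptions

Expand $\sigma_0(\sqrt2\,t)=\sum_k\mu_kH_k(t)$ in orthonormal Hermite polynomials. The first assumption holds throughout.

**Assumption 3.1 (Activation).** The function $\sigma_0$ is odd and smooth, and it is bounded together with each of its derivatives. For some $\gamma\ge1$ and all odd $k$,
$$e^{-Ck^{1/\gamma}}\le|\mu_k|\le Ce^{-ck^{1/\gamma}}.$$

**Remark:** Tanh satisfies this with $\gamma=2$, and erf with $\gamma=1$ (Lemma B.2).

The second assumption is the separation condition of Chen et al. (2024). We use it only where stated.

**Assumption 3.2 (Separated data).** For a fixed $C_{\max}\in(0,1)$, we have $\langle x_i,x_l\rangle\le C_{\max}$ whenever $i\ne l$.

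Unless stated otherwise, the constants $c,C>0$ depend only on $\sigma_0$, and on $C_{\max}$ where Assumption 3.2 is used.

## 4 Main results

We first compare three Gram matrices. We then express both divergences through them and find the worst-case ratio. Finally, we leave the large-$\beta$ regime.

### 4.1 Gram Matrices and Their Comparison

Let $\mathcal N=\omega\cdot\nabla-\Delta$ be the Ornstein–Uhlenbeck operator, and let $h_i=h(x_i,\cdot)$. For $j=0,1,2$, define
$$\langle\phi,\psi\rangle_j=\int\phi\,\mathcal N^j\psi\,d\tau_0,\qquad (K_j)_{il}=\langle h_i,h_l\rangle_j .$$
Then $K_0$ is the random-feature Gram matrix. Integration by parts gives $(K_1)_{il}=\int\nabla h_i\cdot\nabla h_l\,d\tau_0$. Thus $K_1$ is the NTK Gram matrix, denoted $G_2(\tau_0,\nu_0)$ by Chen et al. (2024).

Put $\hat x_i=(x_i,1)/\sqrt2$. The $k$-th Hermite term of $h_i$ has degree $k+1$ in $\omega$. Hence, for $v\in\mathbb R^n$,
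$$v^\top K_jv=\sum_k(k+1)^j\mu_k^2\|T_k\|^2,\qquad T_k=\sum_iv_i\hat x_i^{\otimes k}.\tag{2}$$
Since $\|T_k\|\to|v|$, all three matrices are positive definite. Their smallest eigenvalues can be arbitrarily small, yet the matrices remain comparable. The proof is deferred to Appendix C.1.

**Theorem 4.1.** *For every $d$, every $n\ge2$ and all inputs,*
$$K_j\preceq K_{j+1}\preceq BK_j\quad(j=0,1),\qquad B=Cn^\gamma.$$
*Under Assumption 3.2, one can take $B=C\log n$.*

**Remark:** Both orders are sharp, by Lemma C.1 for $j=0$ and by Theorem 4.3 for $j=1$.

### 4.2 KL Divergence of the Trained Network and of the Minimizer

Define
$$Q_{\rm flow}(y)=y^\top K_1^{-1}K_2K_1^{-1}y,\qquad Q_{\min}(y)=y^\top K_0^{-1}y .$$
The proofs for this subsection are in Appendices C.2 and C.3.

**Theorem 4.2.** *Fix the data and $\alpha$. For all large $\beta$, the flow converges to an interpolant. Moreover,*
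$$\lim_{\beta\to\infty}2\beta^2\,\mathrm{KL}_{\rm flow}=Q_{\rm flow}(y)\;>\;Q_{\min}(y)=\lim_{\beta\to\infty}2\beta^2\,\mathrm{KL}_{\min}.$$

**Remark:** Suppose $|y_i|\le1$, Assumption 3.2 holds and $\lambda_{\min}(K_1)\ge\Lambda$. Chen et al. (2024) bound $\beta^2\mathrm{KL}_{\rm flow}$ by $C(d,\alpha)\,n^2/\Lambda^2$. Theorems 4.1 and 4.2 bound its limit by $Cn\log n/\Lambda$, with $C$ independent of $d$ and $\alpha$.

We now turn to the ratio $\mathcal R=Q_{\rm flow}/Q_{\min}=\lim_{\beta\to\infty}\mathrm{KL}_{\rm flow}/\mathrm{KL}_{\min}$.

**Theorem 4.3 (Worst-case excess).** *Let $n\ge2$.*

1. *Every training set with at most $n$ points has $\mathcal R\le Cn^\gamma$. In every dimension $d\ge3$, some such set with labels $\pm1$ has $\mathcal R\ge cn^\gamma$.*
2. *Every training set with at most $n$ points that satisfies Assumption 3.2 has $\mathcal R\le C\log n$. Some such set, with labels $\pm1$ and $d=O(\log n)$, has $\mathcal R\ge c\log n$.*

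**Remark:** In the lower bounds, one input lies slightly outside a hyperplane containing the others. Its label can be fitted by a low-degree function of the normal coordinate. It can also be fitted within the hyperplane, by a function of high Hermite degree $m$. We make the two transport costs comparable, so the flow uses both. The KL divergence charges about $m$ times more for the second.

Multiplying $\beta$ and $y$ by the same factor only rescales time. The same ratios therefore occur at any fixed $\alpha,\beta$ in the limit of small labels.

The next result shows how far the bound $\mathrm{KL}\le\chi^2/\beta^2$, on which the generalization analysis rests, extends to the trained network.

**Corollary 4.4.** *Let the labels come from a teacher, $y_i=\int h_i\,d\tau_y$. Then*
$$\lim_{\beta\to\infty}2\beta^2\mathrm{KL}_{\min}\le\chi^2(\tau_y\|\tau_0),\qquad\lim_{\beta\to\infty}2\beta^2\mathrm{KL}_{\rm flow}\le B\,\chi^2(\tau_y\|\tau_0),$$
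*with $B$ as in Theorem 4.1. For large $n$, both orders of $B$ are attained on at most $n$ points by the teacher $\tau_y=(1+\operatorname{sign}(aw_d))\,\tau_0$, which has $\chi^2=1$.*

### 4.3 Exponential Gap at Fixed Scaling

So far the encoder has contributed only lower-order terms. At fixed scaling factors, including the classical choice $\alpha=\beta=1$, it changes the answer.

Let $D$ be even, and let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. Take the $n=2D$ inputs $\pm e_1,\dots,\pm e_D$, and give both $e_i$ and $-e_i$ the label $(-1)^i$. These inputs satisfy Assumption 3.2.

**Theorem 4.5.** *Let $\sigma_0=\tanh$ and fix any $\alpha,\beta>0$. On this training set, the loss tends to zero exponentially fast, and the flow converges to an interpolant of finite divergence. For all large $n$,*
$$\mathrm{KL}_{\rm flow}\ge c\sqrt n,\qquad\mathrm{KL}_{\min}\le C\log n,$$
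*where $c,C$ depend only on $\alpha,\beta$.*

**Remark:** The proof is in Appendix C.4. The cheap network writes a weak copy of the label along $e_0$ and amplifies it through depth. The flow preserves the symmetries of the data, which rule this out. If the encoder is frozen at $\nu_0$, the same proof shows that *every* interpolant costs $\Omega(\sqrt n)$. Thus depth offers an exponential saving that training does not take.

## 5 Conclusion

Gradient flow does not find the minimum-KL ResNet. For a large output scale, it loses at most a logarithmic factor on separated data and, for tanh, a quadratic factor in general. Both bounds are attained. At fixed scaling, its divergence can be exponentially larger than the minimum.

Theorems 4.2 and 4.3 take $\beta\to\infty$ with the data fixed, and the $\beta$ required depends on the data. Theorem 4.5 relies on an exact symmetry. Whether an exponential gap occurs for random inputs remains open.

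## A Overview of Appendix

- **Appendix B** contains estimates for the flow, the Hermite coefficients and sums of tensor powers.
- **Appendix C** proves the results of Section 4 in order.

Throughout, $G$ denotes a standard normal variable.

## B Useful Estimations

We use two standard inequalities for a standard Gaussian measure $\rho_0$. Talagrand's (1996) inequality states that $\mathcal W_2^2(\rho,\rho_0)\le2\,\mathrm{KL}(\rho\|\rho_0)$. The Donsker–Varadhan inequality states that $\mathrm{KL}(\rho\|\rho_0)\ge\int F\,d\rho-\log\int e^Fd\rho_0$ for every $\rho$-integrable $F$.

### B.1 Prior Estimation of the Flow

**Lemma B.1.** *(i) System (1) has a unique global solution, and*
$$-\frac{d\widehat L}{dt}=\mathbb E|\dot\omega_t|^2+\int_0^1\mathbb E|\dot\theta_t^s|^2ds.\tag{3}$$

*(ii) Suppose that $-d\widehat L/dt\ge\lambda\widehat L$ on $[t_0,T)$, with $\lambda>0$. Then the $L^2$ length of the particle path on this interval is at most $2(\widehat L(t_0)/\lambda)^{1/2}$.*

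*(iii) If (ii) applies with $T=\infty$, the flow converges to an interpolant, and*
$$\mathrm{KL}(\tau_\infty\|\tau_0)=\int_0^\infty\mathbb E\,(\mathcal NU_t)(\omega_t)\,dt<\infty.\tag{4}$$
*The same formula holds for $\nu^s_\infty$ with $U_t^s$, with a bound uniform in $s$.*

*Proof.* (i) Prescribe a bounded continuous path $\Xi_t=(r_i,z_i(\cdot),p_i(\cdot))_{i\le n}$ on a bounded time interval, using the supremum norm in $s$. Constants here may depend on these bounds and on all parameters.

The velocity of $a$ is bounded. The velocity of $(w,b)$ and the Hessian of $U_t$ are $O(1+|a|)$. Hence $|\omega_t|\le C(1+|\omega_0|)$. For two prescribed paths, Grönwall's inequality gives
$$|\omega_t-\omega'_t|\le e^{C(1+|\omega_0|)}\int_0^t\|\Xi-\Xi'\|.$$
The same holds for $\theta^s_t$, and the prefactor has all moments.

Solving the forward and adjoint equations with these particles returns a path $\Gamma\Xi$. It satisfies $\|\Gamma\Xi-\Gamma\Xi'\|(t)\le C\int_0^t\|\Xi-\Xi'\|$. Picard iteration gives a unique solution, which continues as long as $\Xi$ stays bounded.

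The chain rule gives (3); see also Theorem 4.1 of Chen et al. (2024). Consequently $|r|\le|y|$, and
$$\delta_t^2:=\mathbb E|\omega_t-\omega_0|^2+\int_0^1\mathbb E|\theta_t^s-\theta_0^s|^2ds\le t\,\widehat L(0).$$
We also have
$$|\partial_sz_i|\le C\,\mathbb E|u|,\qquad|\partial_sp_i|\le C\,\mathbb E(|u||w|)\,|p_i|,\qquad|p_i(1)|\le C\,\mathbb E(|a||w|).$$
So a bound on $\delta_t$ bounds $\Xi_t$, and the solution is global.

(ii) By (3), the speed is $(-d\widehat L/dt)^{1/2}\le(-d\widehat L/dt)/(\lambda\widehat L)^{1/2}$. Integrate in time.

(iii) Now $\Xi$ is bounded and $|r|$ decays exponentially. The coefficients in (1) are therefore integrable in time, and the particle maps converge to diffeomorphisms. The convergence also holds in $L^2$, so the limit interpolates. By change of variables and Liouville's formula,
$$\log\frac{d\tau_\infty}{d\tau_0}(\omega_\infty)=\frac{|\omega_\infty|^2-|\omega_0|^2}2-\log\det\frac{\partial\omega_\infty}{\partial\omega_0}=\int_0^\infty(\mathcal NU_t)(\omega_t)\,dt .$$
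The integrand is at most $C|r|(1+|\omega_0|)^2$ in absolute value, so we may take expectations. The encoder is treated in the same way. ∎

### B.2 Estimation of the Hermite Coefficients

**Lemma B.2.** *Assumption 3.1 holds for tanh with $\gamma=2$ and for erf with $\gamma=1$.*

*Proof.* Integration by parts gives $\mu_k=2^{k/2}\,\mathbb E\sigma_0^{(k)}(\sqrt2G)/\sqrt{k!}$. For tanh,
$$\sigma_0'(t)=\int_{\mathbb R}e^{\mathrm i\xi t}\frac{\xi}{2\sinh(\pi\xi/2)}\,d\xi.\tag{5}$$
Thus, for odd $k$,
$$|\mu_k|=\frac1{\sqrt{2\,k!}}\int_0^\infty\frac{t^ke^{-t^2/2}}{\sinh(\pi t/\sqrt8)}\,dt .$$
The function $t^ke^{-t^2/2}/(k/e)^{k/2}$ is at most $e^{-(t-\sqrt k)^2/2}$. For $t\ge\sqrt k$, it is at least $e^{-(t-\sqrt k)^2}$. Also $(k/e)^{k/2}/\sqrt{k!}\asymp k^{-1/4}$.

Restricting the integral to $[\sqrt k,\sqrt k+1]$ gives the lower bound. Splitting it at $1$ and $\sqrt k/2$ gives the upper bound.

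For erf, the weight in (5) is $e^{-\xi^2/4}/\pi$. This gives
$$|\mu_k|=\frac{(8/5)^{k/2}\,\Gamma(k/2)}{\pi\sqrt{k!}}\asymp k^{-3/4}(4/5)^{k/2}.\qquad∎$$

### B.3 Growth of Tensor Power Sums

**Lemma B.3.** *Let $X_1,\dots,X_n$ be unit vectors, let $Y_1,\dots,Y_n$ be arbitrary vectors, and put $S_J=\sum_iY_i\otimes X_i^{\otimes J}$. For $J\ge n$,*
$$\|S_J\|\le(2eJ/n)^n\max_{0\le j<n}\|S_j\|.$$

*Proof.* Expand $X_i^{\otimes J}$ from left to right. When $l$ differences have been chosen so far, write the next factor as $X_{l+1}+(X_i-X_{l+1})$. A term with $n$ differences contains the factor $X_i-X_i$ and vanishes.

The remaining terms are indexed by the subsets of $\{1,\dots,J\}$ of size $l<n$. Sum such a term over $i$ and reorder its factors. The result is a tensor product of unit vectors with
$$\sum_iY_i\otimes(X_i-X_1)\otimes\dots\otimes(X_i-X_l).$$
Expanding the differences bounds its norm by $2^l\max_{j\le l}\|S_j\|$. Finally, $\sum_{l<n}2^l\binom Jl\le(2eJ/n)^n$. ∎

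## C Main Results

### C.1 Comparison of the Gram Matrices

*Proof of Theorem 4.1.* The inequalities $K_j\preceq K_{j+1}$ follow from (2). For the others, it suffices to find $k_*\le Cn^\gamma$, or $k_*\le C\log n$ in the separated case, such that
$$\mu_k^2\|T_k\|^2\le Ce^{-ck^{1/\gamma}}\,v^\top K_0v\qquad\text{for all odd }k\ge k_*.\tag{6}$$
Indeed, splitting (2) at $k_*$ then gives $K_{j+1}\preceq(k_*+1)K_j+CK_0$.

*General inputs.* Let $q=2\lceil n^{\gamma-1}\rceil$ and $m=qn\in[2n^\gamma,4n^\gamma]$. Write an odd $k\ge m$ as $k=s+qJ$, where $0<s<q$ is odd and $n\le J\le k/q$. Apply Lemma B.3 with $X_i=\hat x_i^{\otimes q}$ and $Y_i=v_i\hat x_i^{\otimes s}$. This gives
$$\|T_k\|\le(2ek/m)^n\max\{\|T_l\|:l<m,\ l\text{ odd}\}.$$
For these $l$, we have $\mu_l^2\ge e^{-Cn}$, so $\|T_l\|^2\le e^{Cn}v^\top K_0v$. With $t=k/m$, it follows that
$$\mu_k^2\|T_k\|^2\le C\exp\big(Cn+2n\log(2et)-2ck^{1/\gamma}\big)\,v^\top K_0v .$$
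Since $k^{1/\gamma}\ge nt^{1/\gamma}$, (6) holds once $t$ exceeds a constant.

*Separated inputs.* Choose an odd $k_0\le C\log n$ with $n\,((1+C_{\max})/2)^{k_0}\le1/2$. By Gershgorin's theorem, $|v|^2/2\le\|T_k\|^2\le3|v|^2/2$ for $k\ge k_0$. Therefore
$$\mu_k^2\|T_k\|^2\le3(\mu_k/\mu_{k_0})^2\,v^\top K_0v .$$
By Assumption 3.1, (6) holds once $k/k_0$ exceeds a constant. ∎

### C.2 Estimation of the Two Divergences

*Proof of Theorem 4.2.* In this proof, constants may depend on the data and on $\alpha$, but not on $\beta$ or $t$.

**Step 1: convergence.** This step is the usual lazy-training argument. For every $z$, both $\int\boldsymbol\sigma(z,\cdot)\,d\nu_0$ and $\int\nabla_zh(z,\cdot)\,d\tau_0$ vanish. Subtract these integrals and apply Grönwall's inequality. While $\delta_t\le1$, we obtain
$$|z_i(s)-x_i|+|p_i(s)|\le C\delta_t.\tag{7}$$
Since $\sigma_0'$ is bounded and Lipschitz, it is $\frac12$-Hölder. Hence
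$$\|\nabla_\omega h(z_i(1),\omega_t)-\nabla h_i(\omega_0)\|_{L^2}\le C\sqrt{\delta_t}.$$
While $\delta_t$ is below a small constant, the Gram matrix of these gradients therefore dominates $K_1/2$. Then (3) gives $-d\widehat L/dt\ge c\beta^2\widehat L$, and Lemma B.1(ii) gives $\delta_t\le C/\beta$.

For large $\beta$, these bounds thus hold at all times. The flow converges, and $\int_0^\infty|r|\,dt\le C\beta^{-2}$. Inserting this and (7) in (1), we find
$$|\omega_t-\omega_0|\le C\beta^{-1}(1+|\omega_0|),\qquad|\theta^s_t-\theta^s_0|\le C\beta^{-2}(1+|\theta_0^s|).\tag{8}$$

**Step 2: the divergence of the flow.** Let $v(t)=\frac{\beta^2}n\int_0^tr$, whose total variation is at most $C$. Put $\psi_t=\sum_iv_i(t)h_i$. By (1), (7) and (8),
$$\omega_t-\omega_0=\beta^{-1}\nabla\psi_t(\omega_0)+O(\beta^{-2}),$$
where the error carries a polynomial factor in $|\omega_0|$.

For $F\in\{h,\mathcal Nh\}$, the function $F(z,\cdot)$ is odd in $a$, so it has mean zero under $\tau_0$. Taylor expansion and integration by parts give
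$$\mathbb EF(z_i(1),\omega_t)=\beta^{-1}\langle F(x_i,\cdot),\psi_t\rangle_1+O(\beta^{-2}).$$
Taking $F=h$ and $t\to\infty$ gives $y=K_1v(\infty)+O(\beta^{-1})$. Now take $F=\mathcal Nh$, and use (4) with $U_t=\beta^{-1}\sum_i\dot v_i\,h(z_i(1),\cdot)$:
$$\mathrm{KL}(\tau_\infty\|\tau_0)=\beta^{-2}\int_0^\infty\dot v^\top K_2v\,dt+O(\beta^{-3})=\frac{Q_{\rm flow}(y)}{2\beta^2}+O(\beta^{-3}).$$
The coefficients of $U^s_t$ have total integral $O(\beta^{-2})$, and $\mathcal NU_t^s$ has mean zero under $\nu_0$. By (4) and (8), the encoder contributes $O(\beta^{-4})$.

**Step 3: the minimum.** Let $v=K_0^{-1}y$ and $\phi=\sum_iv_ih_i$. Define
$$\phi_A=\frac{\phi\,\mathbf 1_{|a|\le A}}{\mathbb E[a^2\mathbf 1_{|a|\le A}]}.$$
This function is bounded, has mean zero and satisfies $\langle\phi_A,h_i\rangle_0=y_i$. For large $\beta$, the pair $((1+\phi_A/\beta)\tau_0,\nu_0)$ therefore interpolates. Its divergence is $(1+o(1))\|\phi_A\|_0^2/(2\beta^2)$. Since $\|\phi_A\|_0^2\to Q_{\min}(y)$ as $A\to\infty$, this proves the upper bound.

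Conversely, take any interpolant with divergence at most $C\beta^{-2}$. Talagrand's inequality and the argument for (7) give $|z_i(1)-x_i|\le C/\beta$. Write $\sum_iv_ih(z_i(1),\omega)=a\,S(w,b)$. Then $S$ is bounded, and $\int S^2d\tau_0=Q_{\min}(y)+O(\beta^{-1})$. The Donsker–Varadhan inequality with $F=aS/\beta$ gives
$$\mathrm{KL}(\tau\|\tau_0)\ge\frac{v^\top y}{\beta^2}-\log\int e^{S^2/(2\beta^2)}d\tau_0=\frac{Q_{\min}(y)}{2\beta^2}+O(\beta^{-3}).$$

**Step 4: strict inequality.** Now let $v=K_1^{-1}y$ and $\psi=\sum_iv_ih_i$. Then
$$Q_{\rm flow}(y)=\|\mathcal N\psi\|_0^2,\qquad\langle\mathcal N\psi,h_i\rangle_0=y_i.\tag{9}$$
The projection of $\mathcal N\psi$ onto the span of the $h_i$ has squared norm $Q_{\min}(y)$. So $Q_{\rm flow}\ge Q_{\min}$, and equality requires $\mathcal N\psi=\sum_iv_i'h_i$ for some $v'$.

In that case, $\sum_i((k+1)v_i-v_i')\hat x_i^{\otimes k}=0$ for all odd $k$. For large $k$ these tensors are linearly independent, so $(k+1)v=v'$. This forces $v=0$, contradicting $y\ne0$. ∎

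### C.3 Worst-Case Ratio

For an ordered set of inputs, call the last one $x_*$ and write $h_*=h(x_*,\cdot)$. Let $\mathcal S$ be the span of the other $h_i$, and define
$$V_j=\min_{g\in\mathcal S}\|h_*-g\|_j^2,\qquad j=0,1.$$
If $\mathbf e$ is the label vector equal to $1$ at $x_*$ and $0$ elsewhere, then $\mathbf e^\top K_j^{-1}\mathbf e=1/V_j$. We first make $V_1/V_0$ large, and then convert this into a large ratio $\mathcal R$.

**Lemma C.1.** *For all large $n$, there are sets of at most $n$ inputs of the following two kinds.*

*(a) The inputs lie in $\mathbb R^2$, $V_1\ge cn^\gamma V_0$, and $V_1$ is as small as desired.*

*(b) The inputs satisfy Assumption 3.2 with $d=O(\log n)$, $V_1\ge c(\log n)V_0$, and $V_1=o(1/\log n)$.*

*Proof.* (a) Let $x(t)=(\cos t,\sin t)$, and let $\xi_k+k$ be Binomial$(2k,\frac12)$. Then
$$\langle\hat x(t),\hat x(t')\rangle^k=\cos^{2k}\frac{t-t'}2=\mathbb Ee^{\mathrm i(t-t')\xi_k}.$$
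Take the inputs $x(0),x(\eta),\dots,x(\ell\eta)$. In (2), the $l$-th difference quotient of their features corresponds to $((e^{\mathrm i\eta\xi_k}-1)/\eta)^l$. This is bounded by $k^l$ and tends to $(\mathrm i\xi_k)^l$ as $\eta\to0$.

The limiting Gram matrix is real, because $\xi_k$ is symmetric. It is nonsingular, because infinitely many $\mu_k$ are nonzero. Hence
$$\eta^{-2\ell}V_j\longrightarrow\pi_j(\ell):=\min_P\sum_k(k+1)^j\mu_k^2\,\mathbb EP(\xi_k)^2,$$
where $P$ ranges over monic polynomials of degree $\ell$.

The orthonormal polynomials of $\xi_k$ are the Krawtchouk polynomials $q_0,\dots,q_{2k}$. On the support of $\xi_k$, they satisfy (Koekoek et al., 2010, §9.11)
$$\xi q_l=\kappa_{l+1}q_{l+1}+\kappa_lq_{l-1},\qquad\kappa_l^2=l(2k+1-l)/4.$$
We use this recurrence twice.

First, $\kappa_l^2\le lk/2$. So $\mathbb E[\xi_k^2P(\xi_k)^2]\le2k(\ell+1)\,\mathbb EP(\xi_k)^2$ whenever $\deg P\le\ell$. If $P$ is monic of degree $\ell$, then $\xi P$ is monic of degree $\ell+1$. Therefore
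$$\pi_0(\ell+1)\le2(\ell+1)\,\pi_1(\ell).$$

Second, for $k\ge n$, every monic $P$ of degree $n$ satisfies $\mathbb EP(\xi_k)^2\ge\kappa_1^2\cdots\kappa_n^2\ge n!\,(k/4)^n$.

Combining the two estimates,
$$\prod_{\ell=0}^{n-1}\frac{\pi_1(\ell)}{\pi_0(\ell)}\ge\frac{\pi_0(n)}{2^nn!\,\pi_0(0)}\ge\frac{\mu_k^2}{\pi_0(0)}\Big(\frac k8\Big)^n.$$
Choose an odd $k\in[n^\gamma,n^\gamma+2]$, so that $\mu_k^2\ge e^{-Cn}$. Then some $\ell<n$ has $\pi_1(\ell)\ge cn^\gamma\pi_0(\ell)$. For large $n$ this $\ell$ is positive, so $V_1\to0$ as $\eta\to0$.

(b) Take $d=\lceil C\log n\rceil$. By Hoeffding's inequality, $n$ normalized random sign vectors satisfy Assumption 3.2 with positive probability. Fix such vectors.

Let $\Pi$ be the projection onto the functions $a\,P(w,b)$ with $\deg P\le k:=\lfloor c\log n\rfloor$. It commutes with $\mathcal N$. Its rank is $\binom{d+1+k}k\le\sqrt n$ if $c$ is small.

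Apply Gram–Schmidt to $h_1,\dots,h_n$ in $\langle\cdot,\cdot\rangle_1$, obtaining orthonormal $g_1,\dots,g_n$. Since $\sum_i\|\Pi g_i\|_1^2\le\sqrt n$, some $i\ge2$ has $\|\Pi g_i\|_1^2\le2/\sqrt n$. Keep the first $i$ inputs. Then $\sqrt{V_1}\,g_i\in h_i+\mathcal S$, so
$$V_0\le V_1\|g_i\|_0^2\le V_1\Big(\frac2{\sqrt n}+\frac1k\Big).$$
Moreover,
$$\sqrt{V_1}=\langle h_i,g_i\rangle_1\le\|h_i\|_1\|\Pi g_i\|_1+\|(1-\Pi)h_i\|_1\le Cn^{-1/4}+Ce^{-ck^{1/\gamma}}.\qquad∎$$

**Lemma C.2 (Lifting one input).** *Suppose that $m\ge1$ and $mV_0\le V_1\le c_0/m$, where $c_0$ is a small constant. Put $\varepsilon=\sqrt{V_1}$. Replace $x_*$ by $(x_*\cos\varepsilon,\sin\varepsilon)$, and append a zero coordinate to the other inputs. On the new set,*
$$Q_{\min}(\mathbf e)\le C\varepsilon^{-2},\qquad Q_{\rm flow}(\mathbf e)\ge cm\,\varepsilon^{-2}.$$

*Proof.* Let $w'$ be the new weight coordinate. The last feature becomes
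$$a\,\sigma_0(w^\top x_*\cos\varepsilon+w'\sin\varepsilon+b)=h^++h^-,$$
where $h^+$ is even and $h^-$ is odd in $w'$. Taylor expansion gives, in both $\|\cdot\|_0$ and $\|\cdot\|_1$,
$$h^+=h_*+O(\varepsilon^2),\qquad h^-=\varepsilon\,aw'\sigma_0'(w^\top x_*+b)+O(\varepsilon^2).\tag{10}$$
Only four Gaussian variables are involved, so the constants do not depend on $d$.

Let $V_j^+=\min_{g\in\mathcal S}\|h^+-g\|_j^2$. By (10) and the hypothesis,
$$V_1^+\asymp\varepsilon^2,\qquad V_0^+\le2V_0+C\varepsilon^4\le C\varepsilon^2/m,\qquad\|h^-\|_j^2\asymp\varepsilon^2.$$
By parity, $h^-$ is orthogonal to $\mathcal S$ and to $h^+$ in both inner products. The new set therefore has $V_j'=V_j^++\|h^-\|_j^2\asymp\varepsilon^2$. This bounds $Q_{\min}(\mathbf e)=1/V_0'$.

Let $g$ be the component of $h^+$ that is $\langle\cdot,\cdot\rangle_1$-orthogonal to $\mathcal S$. For the labels $\mathbf e$, the function in (9) is $\psi=(g+h^-)/V_1'$. Thus $\mathcal N\psi$ is $\langle\cdot,\cdot\rangle_0$-orthogonal to $\mathcal S$, and
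$$\langle\mathcal N\psi,h^+\rangle_0=V_1^+/V_1'\ge c.$$
Subtract from $h^+$ its $\|\cdot\|_0$-nearest point in $\mathcal S$ and apply Cauchy–Schwarz. This gives $\|\mathcal N\psi\|_0^2\ge c/V_0^+\ge cm\,\varepsilon^{-2}$. ∎

*Proof of Theorem 4.3.* By Theorem 4.1,
$$Q_{\rm flow}(y)\le B\,y^\top K_1^{-1}y\le B\,Q_{\min}(y).$$
This proves both upper bounds.

For the lower bounds we may assume that $n$ is large, since $\mathcal R>1$. Apply Lemma C.2 to the sets of Lemma C.1, with $m=cn^\gamma$ or $m=c\log n$. Lifting multiplies the inner products with $x_*$ by $\cos\varepsilon$, so it preserves Assumption 3.2. Further zero coordinates do not change the $K_j$.

Take the labels $y=2\mathbf e-\mathbf 1$. The term $k=1$ in (2) gives $K_0\succeq\frac12\mu_1^2\mathbf 1\mathbf 1^\top$. Hence $Q_{\min}(\mathbf 1)\le C$, and the upper bound gives $Q_{\rm flow}(\mathbf 1)\le Cm$.

Both $\sqrt{Q_{\min}}$ and $\sqrt{Q_{\rm flow}}$ are norms, and $\varepsilon$ is small. The triangle inequality therefore gives $Q_{\min}(y)\le C\varepsilon^{-2}$ and $Q_{\rm flow}(y)\ge cm\,\varepsilon^{-2}$. Thus $\mathcal R\ge cm$. ∎

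*Proof of Corollary 4.4.* With $\phi=d\tau_y/d\tau_0-1$, we have $y_i=\langle\phi,h_i\rangle_0$. Hence $Q_{\min}(y)\le\|\phi\|_0^2=\chi^2(\tau_y\|\tau_0)$, and both inequalities follow.

On the lifted sets, $\phi=\operatorname{sign}(aw')$ is odd in $w'$. So $y=\langle\phi,h^-\rangle_0\,\mathbf e$. By (10) and $\mu_1\ne0$, the coefficient has absolute value of order $\varepsilon$. Lemma C.2 then gives $Q_{\rm flow}(y)\ge cm$. ∎

### C.4 Exponential Gap

*Proof of Theorem 4.5.* Constants depend only on $\alpha$ and $\beta$. Subscripts on $u$ and $w$ denote coordinates.

**Step 1: symmetry.** Let $P$ be a signed permutation matrix with $Pe_0=\pm e_0$ that multiplies all labels by a common sign $\chi$. Consider the substitutions
$$(a,w,b)\mapsto(\chi a,Pw,b),\qquad(u,w,b)\mapsto(Pu,Pw,b).$$
They are isometries that preserve the initialization and the loss. By uniqueness, they preserve $(\tau_t,\nu_t)$. Hence $Z(Px,s)=PZ(x,s)$ and $f(Px)=\chi f(x)$.

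These matrices include all coordinate reflections, and they act transitively on the inputs. So at each training time there are scalars $\rho(s)$ and $M$ with
$$Z(\pm e_i,s)=\pm\rho(s)e_i,\qquad f(\pm e_i)=(-1)^iM .$$
Writing $\rho=\rho(1)$, we have $M=\beta\,\mathbb E[a\Psi]$, where
$$\Psi(w,b)=\frac1{2D}\sum_{i=1}^D(-1)^i\big[\sigma_0(\rho w_i+b)+\sigma_0(-\rho w_i+b)\big].$$

**Step 2: convergence.** We adapt the monotonicity of the normalized margin (Lyu and Li, 2020). The flow stops if $M$ reaches $1$, so assume that $M<1$ throughout. Then $\widehat L=\frac12(1-M)^2$ and $\dot a=\beta(1-M)\Psi$. Put $A=\mathbb Ea^2$. By (3) and Cauchy–Schwarz,
$$\dot A=2(1-M)M,\qquad\dot M\ge(1-M)\beta^2\,\mathbb E\Psi^2\ge(1-M)M^2/A .$$
Initially $\mathbb E\Psi^2=y^\top K_0y/n^2>0$, so $M>0$ for $t>0$. The display then shows that $M^2/A$ is nondecreasing. For $t\ge1$, it follows that
$$-d\widehat L/dt\ge2\,\frac{M(1)^2}{A(1)}\,\widehat L .$$
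By Lemma B.1, the flow converges to an interpolant of finite divergence. The limit inherits the symmetries.

**Step 3: the divergence of the limit.** We may assume that $\mathrm{KL}_{\rm flow}\le D$. For each $i\ge1$, we have $\rho'(s)=\alpha\,\mathbb E_{\nu^s}[u_i\sigma_0(\rho(s)w_i+b)]$. Averaging over $i$ and using $|\sigma_0|\le1$ gives
$$|\rho'(s)|\le\frac{\alpha\,\mathbb E_{\nu^s}|u|}{\sqrt D}\le\frac{\alpha\big(\sqrt{D+1}+\mathcal W_2(\nu^s,\nu_0)\big)}{\sqrt D}.$$
By Talagrand's inequality, $|\rho|\le1+3\alpha$. Hence $\Psi$ is $C/\sqrt D$-Lipschitz in $w$.

Fix $b$ and let $w$ be Gaussian. Then $\partial_b\Psi$ is an average of $D$ i.i.d. terms with balanced signs. Since $\sigma_0'(t)\le4e^{-2|t|}$, its $L^2$ norm is at most $Ce^{-2|b|}/\sqrt D$. Also $\Psi\to0$ as $b\to\infty$. Integrating in $b$ gives
$$\Big\|\sup_b|\Psi(w,b)|\Big\|_{L^2(\tau_0)}\le C/\sqrt D .$$
Let $W=\mathcal W_2(\tau_\infty,\tau_0)$. An optimal coupling gives
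$$\|\Psi\|_{L^2(\tau_\infty)}\le C(1+W)/\sqrt D,\qquad\|a\|_{L^2(\tau_\infty)}\le1+W.$$
Therefore
$$1=M\le C(1+W)^2/\sqrt D\le C(1+\mathrm{KL}_{\rm flow})/\sqrt D,$$
which is the lower bound. For a frozen encoder, $\rho=1$, and this estimate applies to every interpolating $\tau$.

**Step 4: a cheap interpolant.** We choose $\nu$ so that the velocity is parallel to $e_0$ and
$$Z(\pm e_i,s)=\pm e_i+(-1)^i\zeta(s)\,e_0 .$$

For $s\le\frac12$, obtain $\nu^s$ from $\nu_0$ by adding $-D^{-1/2}\,b\sum_{j=1}^D(-1)^j(w_j^2-1)$ to $u_0$. The divergence is half the second moment of this shift, which is $1$. Gaussian integration by parts gives
$$\zeta'=-\alpha D^{-1/2}\,\mathbb E\sigma_0'''\big(\sqrt{2+\zeta^2}\,G\big).$$
By (5), this is positive, and it is at least $c/\sqrt D$ while $\zeta\le1$. So $\zeta(\frac12)\ge c/\sqrt D$.

For $s>\frac12$, instead add a constant $\lambda\ge1$ to both $u_0$ and $w_0$. The divergence is $\lambda^2$, and
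$$\zeta'=\alpha\lambda\,\mathbb E\tanh\big(\lambda\zeta+\sqrt{2+\zeta^2}\,G\big).$$
Let $Y$ be independent of $G$, with distribution function $(1+\tanh)/2$. For $t\ge0$ and $v\ge1$,
$$\mathbb E\tanh(t+vG)=\mathbb P\big(|G+Y/v|\le t/v\big)\ge c\min(t/v,1).\tag{11}$$
Hence $\zeta'\ge c\lambda\min(\lambda\zeta,1)$. Choose $\lambda^2=C\log D$ with $C$ large. Then $\zeta(\frac34)\ge1/\lambda$, and so $\zeta(1)\ge1$.

Finally, obtain $\tau$ from $\tau_0$ by adding $1$ to $w_0$ and a constant $\bar a$ to $a$. With $\zeta=\zeta(1)$,
$$f(\pm e_i)=(-1)^i\beta\bar a\;\mathbb E\tanh\big(\zeta+\sqrt{2+\zeta^2}\,G\big).$$
By (11), the expectation is at least $c$. Some $\bar a\in(0,C]$ therefore gives exact interpolation. The total divergence is
$$\tfrac12+\tfrac12\lambda^2+\tfrac12(1+\bar a^2)\le C\log n.\qquad∎$$
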